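# Mirror symmetry of gaps and overlaps in the finite-size linear perceptron

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the glassy jammed phase of the spherical perceptron with linear cost, small gaps and small overlaps are observed to follow the same power law. So are the contact forces near 0 and near 1. We ask whether the exchange $(h,f)\to(-h,1-f)$ is a symmetry of the finite system, and prove three results for Gaussian patterns in dimension $N$.

1. At the pressure where the mean force is $1/2$, the exchange is an exact symmetry in law, for any odd number of patterns and any protocol that sees only the enthalpy landscape.
2. At fixed margin, whenever its energy is extensive, the ground state has the symmetry up to subpolynomial factors, down to microscopic scales. With high probability, when its small gaps and overlaps are sorted together by size, at most $e^{C\sqrt{\log N}}$ consecutive ones are of the same kind. The same holds for the forces at the two edges.
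3. With Gaussian random margins and a Gaussian field, this extends to the local minima chosen by any protocol that sees only the energy landscape.

In each setting the exponents on the two sides coincide if they exist. The proofs use no replicas.

---

*Introduction –* A jammed packing of hard spheres has power-law distributions of small gaps and of weak forces [1,2], and the spherical perceptron reproduces both [3]. Franz, Sclocchi and Urbani [4] found that with a linear cost these laws persist in a whole jammed phase, where they come in pairs. The gap density diverges as $|h|^{-\gamma_\pm}$ on the two sides of $h=0$. The density of contact forces vanishes as $f^{\theta}$ and $(1-f)^{\theta'}$ at the two ends of $[0,1]$. Their simulations give $\gamma_+\approx\gamma_-$ and $\theta\approx\theta'$. The same pairing is seen for linear soft spheres [5], under quasi-static compression [6] and for a potential with two kinks [7].

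Two explanations have been given. In [4] the equalities follow from a relation between two scaling functions in a solution of the replica equations. In [5] they follow from a marginal stability argument, which assumes that each way of breaking or forming a contact has finite probability. On the rigorous side, Parisi and Zamponi proved an identity between the jamming exponents within the scaling equations [8]. The preprints [9] obtain the free energy of the spherical perceptron, and the gap and force laws at jamming for a quadratic cost and margin $-1$.

These rigorous results take $N\to\infty$ first and concern equilibrium. They do not reach the smallest gaps of a finite sample, expected at size $N^{-1/(1-\gamma)}$ [10], or the metastable states that algorithms find.

In this work we ask whether the pairing is already a symmetry of a system of size $N$, and prove that it is in three settings. The proofs compare the two sides directly, without solving for either. They therefore neither establish that power laws exist nor compute their exponents. The main tool is a change of the disorder that turns one gap into an overlap while leaving the ground state exactly where it was.

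*The model –* We rescale the weights of [4] to the unit sphere $S\subset\mathbb R^N$. The patterns $\xi_1,\dots,\xi_M$, with $M=\lfloor\alpha N\rfloor$, are independent standard Gaussian vectors and form the rows of a matrix $X$. The gaps and the cost are
$$h_\mu(w)=\xi_\mu\cdot w-\sigma,\qquad H(w)=\sum_\mu(-h_\mu(w))_+ ,$$
where $x_+=\max(x,0)$. A negative gap is an *overlap* and a zero gap is a *contact*. At a local minimum there are forces $f_\mu\in[0,1]$ with
$$f_\mu=0\ \text{ if }h_\mu>0,\qquad f_\mu=1\ \text{ if }h_\mu<0,\qquad \sum_\mu f_\mu\xi_\mu\in\mathbb Rw. \tag{1}$$
Almost surely the forces are unique, and so is the ground state if its energy is positive (Appendix A).

The state of a pattern is recorded by the single number
$$u_\mu=h_\mu+\tfrac12-f_\mu .$$
Positive gaps have $u>1/2$, overlaps have $u<-1/2$, and contacts have $|u|\le1/2$. The exchange $(h,f)\to(-h,1-f)$ is $u\to-u$. We write
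$$n(A)=\#\{\mu:u_\mu\in A\},\qquad \nu_N(A)=\mathbb E\,n(A)/M .$$

A *protocol* is a measurable rule that returns a local minimum of a function on $S$. It is given that function up to an additive constant, and may use independent randomness. It need not be efficient.

*Results –* We begin at constant pressure, the ensemble used in [6,7]. For a non-integer $P\in(0,M)$, the landscape is the enthalpy
$$G_P(w)=\min_\sigma\Big[\sum_\mu(\sigma-\xi_\mu\cdot w)_+-P\sigma\Big].$$
The gaps are measured at the minimizing $\sigma$, which is unique. The forces satisfy (1) and $\sum_\mu f_\mu=P$.

**Theorem 1 (half pressure).** *Let $M$ be odd and $P=M/2$. For every $N\ge2$ and every protocol applied to $G_P$, the vector $(u_1,\dots,u_M)$ has the same law as $(-u_1,\dots,-u_M)$.*

At this pressure the amplitudes agree as well as the exponents. No other pressure has this property, since the mean force is $P/M$. According to the replica symmetric equations, the half-pressure line lies in the glassy phase for $\alpha\gtrsim2.96$; the proofs do not use this.

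Our main result concerns the model of [4] at any fixed $\sigma$.

**Theorem 2 (ground state).** *Fix $\alpha$ and $\sigma$ with $\liminf_N N^{-1}\mathbb E\min H>0$. There is $u_0>1/2$ such that the ground state has the following properties.*

*(a) There is $C$ such that, for large $N$ and every Borel set $A\subset(-u_0,u_0)$ with $\nu_N(A)\ge e^{-N^{1/3}}$,*
$$\nu_N(-A)\ \ge\ \nu_N(A)\,\exp\Big(-C\sqrt{\log(2/\nu_N(A))}\Big).$$

*(b) For every $d>0$ there is $C_d$ such that, for large $N$, the following holds with probability at least $1-N^{-d}$. List the patterns with $0<|u_\mu|<u_0$ by increasing $|u_\mu|$, breaking ties by index. Then no $K=\lceil e^{C_d\sqrt{\log N}}\rceil$ consecutive entries have the same sign. In particular, for all intervals $I\subset(0,u_0)$ simultaneously,*
$$n(I)\le K\,[\,n(-I)+1\,],\qquad n(-I)\le K\,[\,n(I)+1\,].$$

On the exponentially unlikely event $\min H=0$ we set all $u_\mu=\infty$. The hypothesis holds everywhere above the replica symmetric jamming line drawn in [4] (Appendix A).

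The window $(-u_0,u_0)$ contains all contacts and all sufficiently small gaps and overlaps. Take $A=(\frac12,\frac12+t]$ and apply (a) to both $A$ and $-A$. If the fraction of positive gaps below $t$ is $t^{1-\gamma+o(1)}$, so is the fraction of overlaps below $t$. This is true whether $t\to0$ after $N\to\infty$ or $t$ is a negative power of $N$. The choice $A=[\frac12-t,\frac12]$ gives $\theta=\theta'$ in the same way.

Part (b) is a statement about a single sample. It says, for instance, that the $K=N^{o(1)}$ smallest non-zero gaps in the window include both signs.

With more disorder in the model, the same holds out of equilibrium. Let
$$\tilde H(w)=\sum_\mu(\sigma_\mu-\xi_\mu\cdot w)_+-b\cdot w ,$$
where $\sigma_\mu\sim\mathcal N(\sigma,s^2)$ and $b\sim\mathcal N(0,s'^2N I)$ are independent of each other and of $X$. Now $h_\mu=\xi_\mu\cdot w-\sigma_\mu$, and $b$ is added to the sum in (1).

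**Theorem 3 (any protocol).** *Fix $\alpha$, $\sigma$, $s'>0$ and $s>0$. The case $s=\sigma=0$ is also allowed. For every protocol applied to $\tilde H$, statements (a) and (b) hold with $u_0=\infty$. The constants do not depend on the protocol.*

The constants diverge as $s'\to0$, and as $s\to0$ if $\sigma\ne0$. Theorem 3 therefore does not contain Theorem 2.

*Theory –* All three theorems start from the identity
$$h_+=(-h)_++h. \tag{2}$$
Reversing a constraint changes the linear cost only by an affine function of $w$. The task is to cancel that function by a change of the disorder that costs little probability.

*Proof of Theorem 1.* Let $m=M^{-1}\sum_\mu\xi_\mu$ and, for general $P$, set
$$\xi'_\mu=\frac{M}{M-P}\,m-\xi_\mu,\qquad \sigma'=\frac{M}{M-P}\,m\cdot w-\sigma .$$
Then $h'_\mu=-h_\mu$. Using (2) and $\sum_\mu h_\mu=M(m\cdot w-\sigma)$, we get
$$\sum_\mu(-h'_\mu)_+-(M-P)\sigma'=\sum_\mu(-h_\mu)_+-P\sigma .$$
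So the patterns $\xi'$ at pressure $M-P$ have the same enthalpy landscape as the patterns $\xi$ at pressure $P$. A protocol returns the same $w$ for both. The new forces are $1-f_\mu$, because these sum to $M-P$ and $\sum_\mu(1-f_\mu)\xi'_\mu=\sum_\mu f_\mu\xi_\mu$.

At $P=M/2$ the map is $\xi_\mu\to2m-\xi_\mu$. It is orthogonal on $\mathbb R^{MN}$, so it preserves the Gaussian law. ∎

The same reflection applies to any potential that is even up to a shift and an affine term. For the two-kink potential $(-h)_++(-h-H_0)_+$ of [7], the symmetric pressure is $P=M$. The main data of [7] were taken at $\alpha=P/N=4$, exactly this point. The curves there nearly coincide in pairs, which was regarded as having no physical cause. The landscape does have an exact symmetry there, although their algorithm moves $\sigma$ independently and is not literally a protocol in our sense.

For Theorems 2 and 3 we reverse one constraint at a time. Appendix B shows by double counting that such flips imply (a) and (b). In Theorem 3 the field absorbs the affine term exactly (Appendix C).

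The original model has no field, and its margin cannot change sign. We instead reflect one pattern through the point $\sigma w$, where $w$ is the ground state. We spread the compensating field over the deeply violated patterns, and push these patterns slightly towards $w$. The landscape changes, but $w$ remains its global minimum (Appendix D). The probability cost of this operation is governed by the Gaussian width of the low-energy configurations, which we bound by resampling the mean pattern (Appendix E).

Several ingredients have known antecedents. The reflection in Theorem 1 is the central symmetry of a zonotope, familiar from zonoid depth [11]. The flip in Appendix C is a gauge transformation in the spirit of [12]. The double counting is the switching method for random graphs [13]. Comparing the disorder with a slightly shifted copy is a standard device [14]. We have not seen the construction of Appendices D and E elsewhere.

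*Conclusions –* The pairing of exponents found in [4] comes from a symmetry of the linear cost, and does not depend on the structure of replica symmetry breaking. The symmetry is exact at half pressure. In the jammed ground state it holds up to subpolynomial factors, sample by sample.

Two questions remain open. The first is whether the subpolynomial factor in Theorem 2(a) can be replaced by a constant. The second is whether gradient descent has the symmetry in the unperturbed model away from half pressure.

## Appendix A. Preliminaries

We use three standard Gaussian facts [15].

- **Concentration.** An $L$-Lipschitz function of a standard Gaussian vector exceeds its mean by $t$ with probability at most $e^{-t^2/2L^2}$.
- **Norm bound.** With $C_0=\sqrt\alpha+2$, the operator norm satisfies $\mathbb P(\|X\|\ge C_0\sqrt N)\le e^{-N/2}$.
- **Sudakov–Fernique.** If $v:\Lambda\to\mathbb R^N$ is $L$-Lipschitz on a compact set $\Lambda\subset\mathbb R^N$ and $g$ is standard Gaussian, then $\mathbb E\max_\Lambda g\cdot v(w)\le L\,\mathbb E\max_\Lambda g\cdot w$.

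Constants $c,C$ depend only on the parameters of the model and may change from line to line.

**Lemma 1.** *Almost surely, the forces are unique at every local minimum of $H$, $\tilde H$ or $G_P$. Almost surely on $\{\min H>0\}$, the minimizer of $H$ is unique.*

*Proof.* Two solutions for the forces differ by a vector $\varphi$ supported on the set $\mathcal C$ of contacts, with $\sum_\mu\varphi_\mu\xi_\mu=\kappa w$ for some $\kappa$.

For $H$ and $\tilde H$, condition on the margins, which are all zero or all non-zero. Almost surely $|\mathcal C|\le N$ at every $w\in S$, and any $N$ or fewer patterns are linearly independent. So $\varphi\neq0$ forces $\kappa\ne0$, and $w$ lies in the span of the contact patterns. Then $w$ is the minimal-norm solution of the equations $\xi_\mu\cdot w=\sigma_\mu$, $\mu\in\mathcal C$. For zero margins this solution is $0$. For non-zero margins its norm is homogeneous of degree $-1$ in the patterns, so for each fixed $\mathcal C$ it equals $1$ with probability zero.

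For $G_P$ we also have $\sum_\mu\varphi_\mu=0$, hence $\kappa=\sigma\sum_\mu\varphi_\mu=0$. Almost surely, patterns that lie on a common hyperplane are affinely independent. So $\varphi=0$.

Finally, $E(X)=\min H$ is Lipschitz, hence differentiable almost everywhere. Let $w$ be a minimizer at a point of differentiability. If a matrix $\Delta$ satisfies $\Delta w=0$, then $E(X+t\Delta)\le E(X)$ for all real $t$. Therefore $\nabla E=-\psi w^{\mathsf T}$ for some $\psi\in\mathbb R^M$. Adding $tw$ to $\xi_\mu$, with $t>0$ small, cannot raise $H(w)$, and lowers it by $t$ if $h_\mu<0$. So $\psi\ge0$, and $\psi\neq0$ when $E>0$. The sum of the rows of $-\nabla E$ is then a positive multiple of $w$, which determines $w$. ∎

**The hypothesis of Theorem 2.** It holds whenever $Q=\alpha\,\mathbb E(\sigma-z_1)_+^2>1$, where $z_1$ is standard Gaussian. Indeed, Gordon's min-max inequality [16] gives
$$\mathbb E\min H+\sqrt M\ \ge\ \mathbb E\min_{w\in S}\max_{f\in[0,1]^M}\big[f\cdot(\sigma\mathbf 1-z)+|f|\,g\cdot w\big],$$
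with $z\in\mathbb R^M$ and $g\in\mathbb R^N$ independent standard Gaussian vectors. Choose $f_\mu=\min\{1,(\sigma-z_\mu)_+/\chi\}$. The right side is then at least
$$N\Big[\alpha\,\mathbb E f_1(\sigma-z_1)-\sqrt{\alpha\,\mathbb Ef_1^2}\Big].$$
As $\chi\to\infty$, $\chi$ times the bracket tends to $Q-\sqrt Q>0$.

## Appendix B. From single flips to mirror symmetry

The sample space consists of the disorder and any randomness used by the protocol.

**Lemma 2.** *Suppose that there is $C$ with the following property. For large $N$, every $r\in[1,N^{1/4}]$ and every $\mu$, there are an event $\Omega_\mu\subset\{|u_\mu|<u_0\}$ and a measurable map $T_\mu$ from $\Omega_\mu$ to the sample space such that:*

- *(F1) $\mathbb P(\{|u_\mu|<u_0\}\setminus\Omega_\mu)\le Ce^{-r^2}$.*
- *(F2) $\mathbb P(\Omega_\mu\cap T_\mu^{-1}B)\le e^{Cr}\,\mathbb P(B)$ for every event $B$.*
- *(F3) Almost surely on $\Omega_\mu$, the map $T_\mu$ sends $u_\mu$ to $-u_\mu$. It fixes every other $u_\nu$ in $(-u_0,u_0)$ and keeps the remaining ones outside this interval.*

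*Then statements (a) and (b) hold.*

*Proof.* We may assume $C\ge2$. Apply (F2) to $B=\{u_\mu\in-A\}$, use (F1) and (F3), and average over $\mu$:
$$\nu_N(A)\le e^{Cr}\nu_N(-A)+Ce^{-r^2}.$$
The choice $r^2=\log(2C/\nu_N(A))$ is admissible and gives (a).

For (b), set
$$r^2=(d+3)\log N,\qquad J=\lceil2r^2\rceil,\qquad K_0=\lceil J(1+2e^{Cr})\rceil .$$
Fix a block of $K_0$ consecutive positions in the list. Let $B_j$ be the event that these positions exist and exactly $j$ of them carry a negative sign. By (F3), flipping a positive entry of the block preserves the order of the list and sends $B_j$ into $B_{j+1}$. Hence
$$\mathbb P(B_j,\ \mu\text{ in the block},\ u_\mu>0)\le e^{Cr}\,\mathbb P(B_{j+1},\ \mu\text{ in the block},\ u_\mu<0)+Ce^{-r^2}.$$
Summing over $\mu$ gives
$$(K_0-j)\,\mathbb P(B_j)\le e^{Cr}(j+1)\,\mathbb P(B_{j+1})+CMe^{-r^2}.$$
For $j<J$ this implies $\mathbb P(B_j)\le\frac12\mathbb P(B_{j+1})+CMe^{-r^2}$. Iterating,
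$$\mathbb P(B_0)\le2^{-J}+2CMe^{-r^2}\le 3CM\,N^{-d-3}.$$
The same argument bounds the probability of an all-negative block. There are at most $M$ blocks, and $K_0\le e^{C_d\sqrt{\log N}}$ for a suitable $C_d$. A union bound proves the claim on consecutive entries.

The entries with $|u_\mu|\in I$ are consecutive in the list. The $n(-I)$ negative ones split the positive ones into at most $n(-I)+1$ runs, each shorter than $K$. This gives the bound on $n(I)$, and the bound on $n(-I)$ follows in the same way. ∎

## Appendix C. Proof of Theorem 3

Let $T_\mu$ act by
$$(\xi_\mu,\sigma_\mu,b)\ \to\ (-\xi_\mu,-\sigma_\mu,b+\xi_\mu),$$
fixing everything else. By (2), $\tilde H$ becomes $\tilde H-\sigma_\mu$, so the protocol returns the same $w$. The gap $h_\mu$ changes sign. Force balance holds with $1-f_\mu$ in place of $f_\mu$, because $(1-f_\mu)(-\xi_\mu)+\xi_\mu=f_\mu\xi_\mu$. With Lemma 1 this gives (F3).

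The map is a linear involution, so it preserves Lebesgue measure. It multiplies the Gaussian density by
$$\exp\Big(-\frac{2\sigma\sigma_\mu}{s^2}-\frac{2\,b\cdot\xi_\mu+|\xi_\mu|^2}{2s'^2N}\Big),$$
where the first term is absent if $s=\sigma=0$. Let $\Omega_\mu$ be the event
$$|\sigma_\mu-\sigma|\le2rs,\qquad|\xi_\mu|\le2\sqrt N,\qquad b\cdot\xi_\mu\le2rs'\sqrt N\,|\xi_\mu| .$$
Its complement has probability at most $3e^{-2r^2}+e^{-N/2}$, which gives (F1). On $\Omega_\mu$ the density factor is at least $e^{-Cr}$, which gives (F2). Lemma 2 completes the proof. ∎

## Appendix D. A flip that preserves the ground state

Choose $a>0$ with $\mathbb E\min H\ge4aM$ for large $N$, and put $u_0=\frac12+a$. We verify the hypotheses of Lemma 2. By symmetry it suffices to treat $\mu=1$.

Let $H_0$ be the cost without pattern 1, and let $E_0=\min H_0$. Set $\lambda=C_1r$, where the constant $C_1\ge3|\sigma|+a+1$ is fixed in Appendix E. For large $N$ we have $\lambda\le\min(\sqrt N,aM/2)$.

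For $w\in S$ and $\nu\ge2$ define
$$k_\nu=(-h_\nu(w)-a)_+,\qquad D=\sum_{\nu\ge2}k_\nu,\qquad v(w)=\frac1N\sum_{\nu\ge2}k_\nu\xi_\nu,\qquad \eta=\xi_1-(\xi_1\cdot w)w .$$
Let $\mathcal G_w$ be the set of matrices $X$ satisfying
$$\|X\|<C_0\sqrt N,\quad E_0>2aM,\quad |h_1(w)|<a,\quad H(w)-E_0<\lambda-a-1,\quad \xi_1\cdot v(w)<\lambda. \tag{3}$$
These conditions define an open set of pairs $(X,w)$. The first two imply, for every $w$,
$$|k|\le C\sqrt N,\qquad D\ge H_0(w)-aM>aM. \tag{4}$$
For $X\in\mathcal G_w$ define $X'=T_wX$ by
$$\xi_1'=2\sigma w-\xi_1,\qquad \xi'_\nu=\xi_\nu+\frac{k_\nu}{D}\,(\eta+\lambda w)\quad(\nu\ge2). \tag{5}$$
Primes denote quantities computed from $X'$.

**Lemma 3.** *Let $X\in\mathcal G_w$.*

*(i) At $w$, the first gap changes sign. The other gaps are unchanged if they are at least $-a$, and otherwise remain below $-a$.*

*(ii) For every $\hat w\in S$,*
$$H'(\hat w)-H'(w)\ \ge\ \min\{H(\hat w)-H(w),\,1\}.$$

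*(iii) If $f$ satisfies (1) for $X$ at $w$, then $(1-f_1,f_2,\dots,f_M)$ satisfies (1) for $X'$ at $w$.*

*Proof.* Write $h_\nu=h_\nu(w)$. From (5), $h_1'=-h_1$ and $h'_\nu=h_\nu+\lambda k_\nu/D$. Since $\lambda<D$, we get $k'=(1-\lambda/D)k$, which proves (i). Together with (2) it also gives
$$H'(w)=H(w)+h_1-\lambda. \tag{6}$$

For (ii), put $q=w\cdot\hat w$, $y=\eta\cdot\hat w$ and $\tau=y+\lambda q$. At $\hat w$, gap $\nu\ge2$ is shifted by $\tau k_\nu/D$. The weights $k_\nu/D$ are non-negative and sum to 1, so
$$H_0'(\hat w)\ge H_0(\hat w)-\tau_+ .$$

If $\tau<0$, then $H'(\hat w)\ge E_0$. By (6) and (3),
$$H'(\hat w)-H'(w)\ge E_0-H(w)-a+\lambda>1 .$$

Now let $\tau\ge0$. We have
$$h_1'(\hat w)=-h_1(\hat w)-2\sigma(1-q),\qquad h_1(\hat w)=y+h_1-(\sigma+h_1)(1-q).$$
By (2) it follows that
$$(-h'_1(\hat w))_+\ \ge\ (-h_1(\hat w))_++y+h_1-(3|\sigma|+a)(1-q).$$
Add the bound on $H'_0(\hat w)$ and subtract (6). The terms in $y$ and $h_1$ cancel, leaving
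$$H'(\hat w)-H'(w)\ \ge\ H(\hat w)-H(w)+(\lambda-3|\sigma|-a)(1-q).$$
The last term is non-negative, which proves (ii).

For (iii), the sign conditions follow from (i). Since $f_\nu=1$ whenever $k_\nu>0$, the total force changes, modulo $\mathbb Rw$, by $-(1-f_1)\eta-f_1\eta+\eta=0$. ∎

**Lemma 4.** *For each fixed $w$, the map $T_w$ is injective on $\mathcal G_w$. For every Borel set $\mathcal A\subset\mathcal G_w$ and every Borel function $F\ge0$,*
$$\mathbb E\big[F(T_wX)\,1_{\mathcal A}(X)\big]\le e^{C\lambda}\,\mathbb E\big[F(X)\,1_{T_w\mathcal A}(X)\big].$$

*Proof.* From $X'$ we recover $\xi_1$, then $D=D'+\lambda$, then $k$, and hence $X$. So $T_w$ is injective. It is smooth off the hyperplanes $h_\nu=-a$.

To compute the Jacobian, split each pattern into its components along $w$ and orthogonal to $w$. The components along $w$ transform among themselves. Given these, the orthogonal components undergo a linear map of determinant $\pm1$.

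Along $w$, pattern 1 is reflected, and the $\ell$ positive entries of $k$ are mapped by $k\to(1-\lambda/D)k$. The derivative of this map is $(1-\lambda/D)I+\lambda D^{-2}k\mathbf 1^{\mathsf T}$. By (4), its determinant satisfies
$$(1-\lambda/D)^{\ell-1}\ \ge\ \big(1-\lambda/(aM)\big)^M\ \ge\ e^{-2\lambda/a}.$$

For the Gaussian density, (5) gives
$$\sum_\mu\big(|\xi'_\mu|^2-|\xi_\mu|^2\big)=-4\sigma h_1+\frac{2N}{D}\Big[\xi_1\cdot v(w)+(\lambda-\xi_1\cdot w)\,w\cdot v(w)\Big]+\frac{|k|^2}{D^2}\big(|\eta|^2+\lambda^2\big).$$
By (3) and (4) we have $\xi_1\cdot v(w)<\lambda$, $|v(w)|\le C$, $|\xi_1\cdot w|\le|\sigma|+a$ and $|\eta|^2+\lambda^2\le CN$. The right side is therefore at most $C\lambda$. The change of variables formula gives the claim. ∎

We now let $w$ depend on the disorder. Let $\Omega_1$ be the event that the ground state $w^*$ and its forces are unique and that $X\in\mathcal G_{w^*}$. On this event put $T_1X=T_{w^*}X$.

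*Proof of (F2).* Take finite, ordered, $1/j$-dense sets $W_j\subset S$. Let $w_j(X)$ be the first minimizer of $H$ in $W_j$. For $w\in W_j$, Lemma 3(ii) shows that $T_w$ maps $\mathcal G_w\cap\{w_j=w\}$ into $\{w_j=w\}$. The images for different $w$ are thus disjoint. Summing Lemma 4 over $w\in W_j$ gives
$$\mathbb E\big[F(T_{w_j}X)\,1\{X\in\mathcal G_{w_j}\}\big]\le e^{C\lambda}\,\mathbb EF(X).$$

Take $F\ge0$ bounded and continuous. On $\Omega_1$ we have $w_j\to w^*$. Since (3) is an open condition, $X\in\mathcal G_{w_j}$ for large $j$, and $T_{w_j}X\to T_1X$. Fatou's lemma gives
$$\mathbb E\big[F(T_1X)\,1_{\Omega_1}\big]\le e^{C\lambda}\,\mathbb EF(X).$$
An inequality between finite Borel measures that holds for all such $F$ holds for all Borel sets. Since $\lambda=C_1r$, this is (F2).

*Proof of (F3).* By Lemma 3(ii), $w^*$ minimizes $H'$. Its energy is positive by (6) and (3). By (F2), $T_1X$ almost surely avoids the null set of Lemma 1. So $w^*$ is the unique ground state for $T_1X$, and its gaps and forces are those given by Lemma 3(i) and (iii). This is (F3).

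## Appendix E. The flip is almost always available

It remains to prove (F1). The condition $|u_1|<u_0$ is the same as $|h_1(w^*)|<a$. We must show that the other four conditions in (3) hold at $w^*$, except with probability $Ce^{-r^2}$. Terms of order $e^{-cN}$ are negligible, because $r^2\le\sqrt N$.

Let $Y$ be the matrix of the $M_0=M-1$ patterns $\nu\ge2$. Let $w_0$ be a minimizer of $H_0$, chosen measurably from $Y$. Then $\xi_1\cdot w_0$ is standard Gaussian and
$$0\le\min H-E_0\le(\sigma-\xi_1\cdot w_0)_+ . \tag{7}$$
In particular $\mathbb EE_0\ge3aM$ for large $N$.

Call $Y$ *regular* if $\|Y\|<C_0\sqrt N$ and $E_0>2aM$. The function $E_0$ is $\sqrt M$-Lipschitz in the entries of $Y$. So, except with probability $Ce^{-cN}$, the first two conditions in (3) hold and $Y$ is regular. Note that (4) uses only the regularity of $Y$.

Put $R=|\sigma|+2r$. By (7), $\min H-E_0\le R$ except with probability $e^{-2r^2}$. This gives the fourth condition in (3) when $C_1$ is large. It also places $w^*$ in the set
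$$\Lambda=\{w\in S:\ H_0(w)\le E_0+R\},$$
which depends only on $Y$. Let $\omega(Y)=\mathbb E_g\max_{w\in\Lambda}g\cdot w$ be its Gaussian width.

**Lemma 5.** *There is $C_2$, independent of $C_1$, such that $\mathbb P(Y\text{ is regular and }\omega(Y)>C_2r)\le Ce^{-r^2}$.*

*Proof.* The mean $m$ of the rows of $Y$ has law $\mathcal N(0,I/M_0)$ and is independent of the centered rows. Let $g$ be an independent standard Gaussian vector, and set
$$\bar m=\sqrt{1-1/M_0}\;m+g/M_0 .$$
Let $\bar Y$ have the same centered rows as $Y$, and mean $\bar m$. Then $(Y,\bar Y)$ and $(\bar Y,Y)$ have the same law.

Passing from $Y$ to $\bar Y$ shifts every gap at $w$ by $t(w)/M_0$, where
$$t(w)=M_0(\bar m-m)\cdot w,\qquad |t(w)-g\cdot w|\le|m| .$$
If $\|Y\|<C_0\sqrt N$, then $|m|\le\|Y\|/\sqrt{M_0}\le C_3$ for a constant $C_3$.

Using $w_0$ as a trial point gives $E_0(\bar Y)-E_0(Y)\le|g\cdot w_0|+|m|$, and $g\cdot w_0$ is standard Gaussian. Exchanging the roles of $Y$ and $\bar Y$ therefore yields
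$$\mathbb P\big(E_0(Y)-E_0(\bar Y)>2r+C_3\big)\le2e^{-2r^2}+e^{-N/2}. \tag{8}$$

We show that a large width makes such a decrease likely. Let $Y$ be regular. By (4) and Cauchy–Schwarz, at every $w$ at least $D^2/|k|^2\ge c_1M_0$ gaps lie below $-a$, for a constant $c_1>0$. Set
$$t_0=(R+2r+C_3+1)/c_1 ,$$
so that $t_0\le aM_0$ for large $N$.

Suppose that $\omega(Y)>t_0+C_3+2$. By concentration, with probability at least $1/2$ over $g$, some $w\in\Lambda$ has $g\cdot w\ge t_0+C_3$. At this $w$ every gap rises by at least $t_0/M_0$. Each gap below $-a$ then lowers the cost by at least $t_0/M_0$, and no gap raises it. Hence
$$E_0(\bar Y)\le E_0(Y)+R-c_1t_0<E_0(Y)-2r-C_3 .$$
The probability that $Y$ is regular with $\omega(Y)>t_0+C_3+2$ is thus at most twice the bound in (8). Since $t_0+C_3+2\le C_2r$ for a suitable $C_2$, the lemma follows. ∎

Now fix a regular $Y$ with $\omega(Y)\le C_2r$. The map $w\mapsto v(w)$ depends only on $Y$. It satisfies $|v|\le C$ and is Lipschitz with constant $\|Y\|^2/N\le C_0^2$. Since $\xi_1$ is independent of $Y$, Sudakov–Fernique and concentration give
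$$\max_{w\in\Lambda}\xi_1\cdot v(w)\le C_0^2C_2\,r+2Cr,$$
except with probability $e^{-2r^2}$. None of these constants depends on $C_1$. For $C_1$ large, the last condition in (3) therefore holds at $w^*\in\Lambda$.

This proves (F1). Lemma 2 now gives Theorem 2. ∎
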